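\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RG}{\textsc{ReGuidance}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{Boosting the Booster: Lower Bounds for Iterated\\ \RG{} on Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\RG{} (Karan, Shah and Chen, 2025) refines a candidate solution to an inverse problem by mapping it to its diffusion latent and rerunning diffusion posterior sampling from there. Its realism guarantee is a contraction toward a mode that agrees with the measurement. Since the output is again a candidate, one may hope that the gain compounds. We study this question for Gaussian priors, with exact scores, exact integration, and constant guidance strength $1/\sigma^2$.

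If the mode agrees with the measurement, \RG{} with infinite time horizon never lowers the likelihood, whatever the covariance and the measurement matrix. Without this agreement, iteration fails badly. Take a covariance with spectrum in a fixed interval $[1/\kappa,1]$, and one linear measurement that sees $n$ of its eigenspaces and misses the mode by $y$. For every $\sigma$, every time horizon above a constant, and every input, including the ground truth, the iterates reach distance $e^{\Omega(n)}|y|$ from the mode.

For infinite horizon and fixed $\sigma$ we prove more. The reward is lost too: as $n\to\infty$, the measured value of the limit tends to $0$ for even $n$ and to $2y$ for odd $n$. A round costs at most $y^2/2\sigma^2$ nats of log-likelihood, and in the limit of infinitely many visible directions the average cost per round exceeds $81\%$ of this bound infinitely often. With $m$ orthonormal measurements that see $n\gg m(1+\sigma^{-2})$ dimensions, the limit lies at distance $e^{\Omega(n/m)}$ for typical observations.
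\end{abstract}

\section{Introduction}

Pretrained diffusion models are widely used as priors for inverse problems. Given an observation $y\approx Ax$ of a signal $x\sim q$, the aim is a reconstruction that is \emph{realistic}, meaning likely under $q$, and has high \emph{reward}, meaning small $\norm{y-Ax}$. Training-free solvers such as diffusion posterior sampling (DPS) \cite{dps} often miss the first goal when the measurement is very lossy.

Karan, Shah and Chen \cite{ksc} proposed a wrapper for this regime. Their algorithm, \RG, inverts a candidate along the unconditional probability flow ODE and then runs the DPS-ODE from the resulting latent. They support their experiments with guarantees for two mixtures of isotropic Gaussians. For inpainting under a product mixture, the output is close to the projection of the input onto the set of maximal reward. For two components and one measurement \emph{that a mode satisfies exactly}, a modified algorithm contracts suitable inputs toward that mode by a constant factor \cite[Theorems 3 and 4]{ksc}. They ask for guarantees on richer distributions.

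\paragraph{Repeated boosting.} The wrapper accepts candidates from any solver, and so it accepts its own output. If it always improved a poor candidate, repeating it would lead to a good one. Iteration is therefore a test of how general a boosting guarantee can be.

The test fails on a very tame problem. Let $q=\cN(0,\Sigma)$ be a moving average process on $d$ pixels, and reveal only the first pixel:
\begin{equation}\label{eq:example}
\Sigma_{ii}=\tfrac34,\qquad \Sigma_{i,i\pm1}=\tfrac18,\qquad \Sigma_{ij}=0\ \text{ otherwise},\qquad A=e_1^\top.
\end{equation}
The condition number is at most $2$, and a typical sample has norm about $\sqrt d$. Yet from every input, and at every guidance strength, repeated \RG{} travels to distance $e^{\Omega(d)}|y|$.

\subsection{Our contributions}

Center the prior at its mode. Let $n$ be the dimension of the smallest $\Sigma$-invariant subspace containing the rows of $A$. We have $n=d$ for generic instances and for \eqref{eq:example}. In the lower bounds, $A$ has orthonormal rows and $\Sigma$ has spectrum in a fixed interval $[1/\kappa,1]$. The time horizon $T$ is infinite unless stated otherwise.

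\medskip\noindent\textbf{1. What one round guarantees.} For every Gaussian prior and every $A$, a round of the unmodified algorithm costs at most $\norm y^2/2\sigma^2$ nats (Theorem~\ref{thm:one}). When $y=0$, so that the mode satisfies the measurement, it strictly contracts the $n$-dimensional subspace toward the mode in Mahalanobis norm. No constant factor is possible: for one measurement the factor is at least $1-e^{-\Omega(n)}$ (Corollary~\ref{cor:factor}).

\medskip\noindent\textbf{2. An exponential lower bound at every guidance strength.} For one measurement, every orbit reaches distance $e^{\Omega(n)}|y|$ (Theorem~\ref{thm:main}). The constants are uniform over all $\sigma>0$ and all $T\ge\ln(8\kappa)$. This includes the small-$\sigma$, large-$T$ regime of \cite{ksc}. For fixed $\sigma$, a bound linear in $n$ remains valid if we append an independent Gaussian mixture with bounded centers (Proposition~\ref{prop:mix}).

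\medskip\noindent\textbf{3. How the failure unfolds.} Fix $\sigma$. For one measurement and large $n$, the limit has essentially the same reconstruction loss as the prior mode, and the sign of its residual is set by the parity of $n$ (Theorem~\ref{thm:parity}). As $n\to\infty$, the one-round bound is tight up to a factor $0.81$ along each orbit, and in example \eqref{eq:example} the first $k$ rounds cost $\Theta(ky^2/\sigma^2)$ nats for all large $k$ (Theorem~\ref{thm:rate}). For $m$ measurements the distance is exponential in $n/m$ once $n/m\gg1+\sigma^{-2}$ (Theorem~\ref{thm:many}).

\medskip
These results do not conflict with the single-round experiments of \cite{ksc}. Indeed, Theorem~\ref{thm:one} shows that for fixed $\sigma$ it takes exponentially many rounds to travel exponentially far. What they exclude is a general guarantee that \RG{} moves its input toward good solutions.

\subsection{Related work}

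\paragraph{Alternating inversion and guidance.} Zigzag sampling \cite{zigzag} alternates guided denoising with less guided inversion. Wang, Mao, Wu and Xiang \cite{fsg} treat such cycles as fixed-point iterations for classifier-free guidance. Their error bound assumes bounded iterates and a contraction rate below one, and their experiments show that too many iterations hurt. For the cycle with DPS guidance on a Gaussian prior, we prove boundedness and contraction on the visible subspace, and show that both constants can be exponentially bad. We know of no earlier analysis of iterated \RG.

\paragraph{Bias of one guided pass.} Guidance on mixtures is analyzed in \cite{chid,wu}. Closer to our setting, Dandapanthula and Boffi \cite{db} and Huang et al.\ \cite{huang} give closed forms for Gaussian priors and rewards $-\norm{x-y}^2$, and \cite{db} shows that the mean can overshoot. There the dynamics split into scalar problems. Our lower bounds come from one measurement coupling many different variances. Other recent work studies the bias of DPS and its instability under discretization \cite{fk,burns}. Posterior sampling is computationally hard in the worst case \cite{gupta}, but our instances are easy Gaussian problems.

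\paragraph{Classical tools.} The phenomenon resembles the semi-convergence of iterative methods for ill-posed problems \cite{ehn}, although our posterior is well posed. Our energy identity is a dissipation identity in the sense of Willems \cite{willems}. We also use the Cauchy determinant formula from the proof of M\"untz's theorem \cite{be}, the eigenvalue decay of solutions to Lyapunov equations \cite{penzl,bt}, and the trace-class decoupling argument of Dombrowski \cite{dom} and Simon and Spencer \cite{ss}.

\section{The iterated \RG{} algorithm}

\subsection{Technical preliminaries}

\paragraph{Diffusion and guidance.} Let $q_t$ be the law at time $t$ of the Ornstein--Uhlenbeck process $(X_t)$ started from $q$, and let $\mu_t(x)=\mathbb E[X_0\mid X_t=x]$. Fix $A\in\R^{m\times d}$, $y\in\R^m$ and $\rho=1/\sigma^2$. As in the formal theorems of \cite{ksc}, the DPS-ODE with horizon $T$ is
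\begin{equation}\label{eq:dps}
\frac{\mathrm dx}{\mathrm dt}=x+\nabla\ln q_{T-t}(x)+\rho\,\nabla\mu_{T-t}(x)A^\top\bigl(y-A\mu_{T-t}(x)\bigr),\qquad 0\le t\le T.
\end{equation}
Setting $\rho=0$ gives the unconditional probability flow ODE.

\paragraph{Gaussian priors.} Except in Proposition~\ref{prop:mix}, $q=\cN(0,\Sigma)$ with $\Sigma\succ0$. A nonzero mean $\bar x$ is removed by translation, which replaces $y$ by $y-A\bar x$. Write $\norm x_\Sigma=\norm{\Sigma^{-1/2}x}$, so that $\ln q(x)=\ln q(0)-\frac12\norm x_\Sigma^2$.

The \emph{visible subspace} $V$ is the smallest $\Sigma$-invariant subspace containing the rows of $A$, and $n=\dim V$. For $A=v^\top$, the number $n$ counts the eigenspaces of $\Sigma$ that are not orthogonal to $v$. Our lower bounds assume that, for some $\kappa>1$,
\begin{equation}\label{eq:assume}
\kappa^{-1}\Id\preceq\Sigma\preceq\Id,\qquad AA^\top=\Id.
\end{equation}
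The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$ unless we say otherwise.

\subsection{The iteration}

One round of \RG{} maps $x$ to $\cR(x)$ as follows.
\begin{enumerate}[itemsep=0pt]
\item Solve \eqref{eq:dps} with $\rho=0$ backward, from the value $x$ at time $T$ to time $0$.
\item From the point obtained, solve \eqref{eq:dps} forward with $\rho=1/\sigma^2$. Return the value at time $T$.
\end{enumerate}
We study the orbit $x_{k+1}=\cR(x_k)$. It is convenient to use the time variable $s=e^{-(T-t)}\in[s_0,1]$, where $s_0=e^{-T}$. Primes denote derivatives in $s$. Put
\[
\Sigma_s=s^2\Sigma+(1-s^2)\Id,\qquad a(s)=s\Sigma\Sigma_s^{-1/2}A^\top,\qquad G(s)=sA\Sigma^2\Sigma_s^{-2}A^\top .
\]

\begin{lemma}[Whitened dynamics]\label{lem:white}
We have $\cR(x)=\Sigma^{1/2}z(1)$, where
\begin{equation}\label{eq:white}
z'=\rho\,a'r,\qquad r=y-a^\top z,\qquad z(s_0)=\Sigma^{-1/2}x.
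\end{equation}
The residual $r$ satisfies $r(1)=y-A\cR(x)$ and $r'=-a'^\top z-\rho Gr$. Moreover,
\begin{equation}\label{eq:energy}
\bigl(\norm z^2+\rho\norm r^2\bigr)'=-2\rho^2\,r^\top Gr\le0 .
\end{equation}
\end{lemma}

\begin{proof}
At time $s$ the score is $-\Sigma_s^{-1}x$ and the denoiser is $s\Sigma\Sigma_s^{-1}x$. Thus \eqref{eq:dps} reads
\[
x'=\tfrac12\Sigma_s'\Sigma_s^{-1}x+\rho\,\Sigma\Sigma_s^{-1}A^\top\bigl(y-sA\Sigma\Sigma_s^{-1}x\bigr).
\]
Differentiating $a$ gives $a'=\Sigma\Sigma_s^{-3/2}A^\top$, so $z=\Sigma_s^{-1/2}x$ solves the ODE in \eqref{eq:white}. When $\rho=0$, $z$ is constant, which gives the initial condition. The equation for $r'$ follows from $a^\top a'=G$. In \eqref{eq:energy}, the two cross terms $\pm2\rho\,z^\top a'r$ cancel.
\end{proof}

Equation \eqref{eq:white} is regular at $s=0$. Hence $\cR$ converges as $T\to\infty$ to the map with $s_0=0$, and this is what we mean by $T=\infty$. We will also use the expansion at $s=0$,
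\begin{equation}\label{eq:taylor}
a(s)=\sum_{j\ge0}4^{-j}\binom{2j}{j}\,s^{2j+1}(\Id-\Sigma)^j\Sigma A^\top .
\end{equation}
It shows that $a(s)^\top z=0$ for all $s$ if and only if $z\perp V$.

\section{Guarantees and lower bounds}

\subsection{Boosting realism in one round}

\begin{theorem}\label{thm:one}
Let $q=\cN(0,\Sigma)$ and $T=\infty$. For all $\Sigma\succ0$ and all $A,y,\sigma,x$,
\begin{equation}\label{eq:one}
\ln q(\cR(x))-\frac{\norm{y-A\cR(x)}^2}{2\sigma^2}\ \ge\ \ln q(x)-\frac{\norm y^2}{2\sigma^2}.
\end{equation}
The affine map $\cR$ leaves the $V^\perp$ component unchanged and is a strict contraction of $V$ in the norm $\norm\cdot_\Sigma$. So the $V$ component of every orbit converges to a unique fixed point $x^\infty\in V$, which depends linearly on $y$.
\end{theorem}

\begin{proof}
Since $a(0)=0$, we have $r(0)=y$. Integrating \eqref{eq:energy} gives \eqref{eq:one}. The columns of $a(s)$ lie in $V$, so the $V^\perp$ component neither moves nor affects $r$.

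The linear part of $\cR$ is obtained by setting $y=0$, and it is nonexpansive by \eqref{eq:one}. Suppose it preserves the norm of some $x\in V$. Then $r^\top Gr\equiv0$, so $A^\top r\equiv0$. Since $r=-a^\top z$ lies in the range of $A$, we get $r\equiv0$. Thus $z$ is constant and $a^\top z\equiv0$, which forces $x=0$. Compactness of the unit sphere finishes the proof.
\end{proof}

For $y=0$ the fixed point is the mode. In this case the contraction phenomenon of \cite{ksc} holds for the unmodified algorithm, with any number of measurements and no condition on the input. The rest of the paper shows that the term $\norm y^2/2\sigma^2$ in \eqref{eq:one} is a real cost, and that it accumulates.

\subsection{Losing realism}\label{sec:realism}

\paragraph{Setup.} We consider a single measurement $A=v^\top$, as in the realism theorem of \cite{ksc}, but we let $y$ be arbitrary.

\begin{theorem}\label{thm:main}
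For every $\kappa>1$ there is $c>0$ with the following property. Assume \eqref{eq:assume} and $m=1$. For every $\sigma>0$, every $T\in[\ln(8\kappa),\infty]$, every $y$ and every input $x_0$,
\[
\limsup_{k\to\infty}\norm{x_k}_\Sigma\ \ge\ (c\,e^{cn}-1)\,|y| .
\]
In particular, when $T=\infty$ this is a lower bound on $\norm{x^\infty}_\Sigma$.
\end{theorem}

The Euclidean norm is within a factor $\sqrt\kappa$ of $\norm\cdot_\Sigma$. For comparison, the posterior mean has $\norm\cdot_\Sigma$-norm at most $\sqrt\kappa\,|y|$.

\subsubsection{Proof preliminaries}

Let $\theta=1-1/\kappa$, and fix a radius $\varrho\in(1,\theta^{-1/2})$ depending only on $\kappa$. By \eqref{eq:taylor}, $a$ is odd and holomorphic near the disc $D=\{|s|\le\varrho\}$, and $\norm a,\norm{a'}\le C$ on $D$. Write $\norm\psi_D=\max_D|\psi|$.

We need two estimates, both proved in Appendix~\ref{app:realism}. The first is the source of the uniformity in $\sigma$.

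\begin{lemma}\label{lem:apriori}
Assume \eqref{eq:assume} and $m=1$. For all $\rho>0$ and $s_0\in[0,1)$, a solution of \eqref{eq:white} with $\norm{z(s_0)}+|y|\le B$ satisfies
\[
\max_s|r(s)|\le3B,\qquad \int_{s_0}^1\rho s^2|r(s)|\dd s\le CB,\qquad \norm{z(1)}\le CB .
\]
\end{lemma}

\begin{lemma}\label{lem:zeros}
Let $f\in L^1[0,1]$ and $\alpha\in\{\frac32,\frac52\}$. Suppose that $\Phi(\eta)=\int_0^1f(s)(1-\eta s^2)^{-\alpha}\dd s$ has at least $n-1$ distinct zeros in $[0,\theta]$. Then every even function $\psi$ holomorphic near $D$ satisfies
\[
\Bigl|\int_0^1f\psi\dd s\Bigr|\le Ce^{-cn}\norm f_{L^1}\norm\psi_D .
\]
\end{lemma}

\subsubsection{Proof overview}

At a fixed point, the guidance must integrate to zero in each of $n$ eigendirections. This forces the denoised estimate to match $y$, in a weak sense, at all noise levels. But at high noise the denoiser returns nearly the mode unless the latent is enormous. The proof makes this precise in three stages.
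\begin{itemize}[leftmargin=*]
\item \textbf{Stage 1}: A bounded orbit yields a fixed point. Its residual is almost orthogonal to all even analytic functions of $s$.
\item \textbf{Stage 2}: The feedback in \eqref{eq:white} preserves parity. So the same holds for $y-\ip{a(s)}{z_*}$, where $z_*$ is the whitened fixed point.
\item \textbf{Stage 3}: The function $\ip{a(s)}{z_*}$ is odd. A Legendre polynomial in $s^2$ distinguishes it from the constant $y$ unless $z_*$ is exponentially large.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=\limsup_k\norm{x_k}_\Sigma$, which we may assume finite, and let $B=M+|y|$.

\emph{Stage 1.} Since $\cR$ is affine, any limit point of the averages $k^{-1}\sum_{l<k}x_l$ is a fixed point. So \eqref{eq:white} has a solution with $z(s_0)=z(1)=z_*$ and $\norm{z_*}\le M$. For this solution,
\begin{equation}\label{eq:cancel}
\int_{s_0}^1a'(s)\,r(s)\dd s=0 .
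\end{equation}
Extend $r$ by zero to $[0,1]$. Project \eqref{eq:cancel} onto an eigenspace of $\Sigma$ that is not orthogonal to $v$, with eigenvalue $\lambda$. This shows that $\int_0^1r(s)(1-\eta s^2)^{-3/2}\dd s$ vanishes at $\eta=1-\lambda$. We get $n$ distinct zeros in $[0,\theta]$. By Rolle's theorem, $\int_0^1s^2r(s)(1-\eta s^2)^{-5/2}\dd s$ has $n-1$ zeros there. Lemmas~\ref{lem:apriori} and~\ref{lem:zeros} now give, for every even $\psi$ holomorphic near $D$,
\begin{equation}\label{eq:small}
\Bigl|\int_0^1r\psi\dd s\Bigr|+\Bigl|\int_0^1\rho s^2r\psi\dd s\Bigr|\le Ce^{-cn}B\norm\psi_D .
\end{equation}

\emph{Stage 2.} Integrating \eqref{eq:white} from $s$ to $1$ gives
\[
y-\ip{a(s)}{z_*}=r(s)-\rho\int_s^1a(s)^\top a'(u)\,r(u)\dd u .
\]
Multiply by an even polynomial $\varphi$ and integrate. By Fubini's theorem,
\[
\int_{s_0}^1\varphi\,\bigl(y-\ip a{z_*}\bigr)\dd s
=\int_0^1r\varphi\dd s-\int_{s_0}^1\rho\,r(u)\,a'(u)^\top\Bigl(\int_{s_0}^u\varphi a\dd s\Bigr)\dd u .
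\]
By \eqref{eq:cancel}, we may replace the inner lower limit $s_0$ by $0$. Since $\varphi a$ is odd and $a'$ is even, the function $\psi(u)=u^{-2}a'(u)^\top\int_0^u\varphi a\dd s$ is even and holomorphic near $D$. The maximum principle gives $\norm\psi_D\le C\norm\varphi_D$. Applying \eqref{eq:small} to $\varphi$ and to $\psi$, we obtain
\begin{equation}\label{eq:frozen}
\Bigl|\int_{s_0}^1\varphi\,\bigl(y-\ip a{z_*}\bigr)\dd s\Bigr|\le Ce^{-cn}B\norm\varphi_D .
\end{equation}

\emph{Stage 3.} Let $\delta=1/(8\kappa)$ and $u_0=s_0^2$. Then $\theta=1-8\delta$, and $u_0\le\delta^2$ by the assumption on $T$. Take $\varphi(s)=P(s^2)$, where
\[
P(u)=\frac1{N!\,(1-u_0)^N}\frac{\mathrm d^N}{\mathrm du^N}\Bigl[(u-u_0)^N(1-u)^N\Bigr].
\]
Up to sign, $P$ is the Legendre polynomial of degree $N$ on $[u_0,1]$. Hence $|\varphi|\le1$ on $[s_0,1]$ and $\norm\varphi_D\le C^N$. Also, for $j<N$,
\[
\int_{s_0}^1\varphi(s)\,s^{2j+1}\dd s=\frac12\int_{u_0}^1P(u)\,u^j\dd u=0 .
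\]
The $j$th coefficient in \eqref{eq:taylor} has norm at most $\theta^j$. Therefore
\[
\Bigl|\int_{s_0}^1\varphi\,\ip a{z_*}\dd s\Bigr|\le\kappa\,(1-8\delta)^NM .
\]
On the other hand, $N$ integrations by parts give
\[
\int_{s_0}^1\varphi\dd s=\frac12\int_{u_0}^1\frac{P(u)}{\sqrt u}\dd u
=\frac{4^{-N}}2\binom{2N}N\int_{u_0}^1\Bigl(\frac{(u-u_0)(1-u)}{(1-u_0)\,u}\Bigr)^N\frac{\mathrm du}{\sqrt u}\ \ge\ c\,(1-4\delta)^N .
\]
For the inequality, note that the fraction in parentheses is at least $1-3\delta$ on $[\delta,2\delta]$, and that $4^{-N}\binom{2N}N\ge1/(2N+1)$. Substituting these bounds into \eqref{eq:frozen},
\[
|y|\le C\Bigl(\frac{1-8\delta}{1-4\delta}\Bigr)^NB+C^{N+1}e^{-cn}B .
\]
Choose $N=\lfloor c'n\rfloor$ for a sufficiently small $c'=c'(\kappa)>0$. Then $|y|\le Ce^{-c''n}(M+|y|)$ for some $c''=c''(\kappa)>0$, which proves the theorem.
\end{proof}

\subsubsection{Consequences}

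Theorem~\ref{thm:main} also limits what one round can do in the favorable case $y=0$. Outside $V$ there is no contraction at all. The next result says that even inside $V$, and even on inputs of maximal reward, no constant factor is possible.

\begin{corollary}\label{cor:factor}
Assume \eqref{eq:assume}, $m=1$, $T=\infty$ and $y=0$. For every $\sigma$ there is a nonzero $x\in V$ with $\norm{\cR(x)-x}_\Sigma\le Ce^{-cn}\norm x_\Sigma$. If $\sigma\le1$, one can also require $Ax=0$.
\end{corollary}

A weaker form of the theorem survives when $\cR$ is nonlinear. In the next statement, $p$ may be either of the mixtures studied in \cite{ksc}.

\begin{proposition}\label{prop:mix}
Let $q=p\otimes\cN(0,\Sigma)$ with $\kappa^{-1}\Id\preceq\Sigma\preceq\Id$. Here $p$ is a mean-zero mixture of identity-covariance Gaussians whose centers have norm at most $R$. Measure along a unit vector $(\tilde v,v)$, and suppose that $n$ eigenspaces of $\Sigma$ are not orthogonal to $v$. If $T=\infty$, every orbit satisfies
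\[
\limsup_{k\to\infty}\norm{x_k}\ge(cn-1)|y|-1,\qquad c=c(\kappa,R,\sigma)>0 .
\]
\end{proposition}

When $n$ is proportional to the dimension $d$, this exceeds the typical norm $O(\sqrt d)$ for any fixed $y\ne0$ and large $d$. Both results are proved in Appendix~\ref{app:realism}.

\subsection{Losing reward, and the rate of loss}\label{sec:reward}

\paragraph{Setup.} We now take $T=\infty$, fix $\sigma$, and let the problem become more and more underdetermined.

One might expect iteration to trade realism for reward. In fact the limit has asymptotically the same reconstruction loss, $y^2$, as the estimate $0$ that ignores the measurement.

\begin{theorem}\label{thm:parity}
Fix $\kappa$ and $\sigma$. There is a sequence $\varepsilon_n\to0$ such that every instance satisfying \eqref{eq:assume}, with $A=v^\top$ and $T=\infty$, has
\[
\bigl|\ip v{x^\infty}-\bigl(1-(-1)^n\bigr)y\bigr|\le\varepsilon_n|y| .
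\]
\end{theorem}

To describe the rate, we send the dimension to infinity before the number of rounds. Let $\Sigma$ be a self-adjoint operator on $\ell^2$ with spectrum in $[1/\kappa,1]$. Let $v$ and $x_0$ be finitely supported, with $\norm v=1$. Run the iteration with the prior $q^{(d)}$ whose covariance is the top-left $d\times d$ block of $\Sigma$. The log-likelihood lost in $k$ rounds is
\[
\Delta_k=\lim_{d\to\infty}\Bigl[\ln q^{(d)}(x_0)-\ln q^{(d)}\bigl(x_k^{(d)}\bigr)\Bigr].
\]
Here $V$ denotes the closed span of $v,\Sigma v,\Sigma^2v,\dots$

\begin{theorem}\label{thm:rate}
Let $T=\infty$ and $\dim V=\infty$. For every $\sigma$, $y$ and $x_0$, the limits $\Delta_k$ exist, and
\[
\Delta_k\le k\cdot\frac{y^2}{2\sigma^2}\quad\text{for all }k,\qquad\qquad
\limsup_{k\to\infty}\frac{\Delta_k}k\ge0.814\cdot\frac{y^2}{2\sigma^2}.
\]
If the spectral measure of $\Sigma$ at $v$ has a nonzero absolutely continuous part, then also
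\[
\liminf_{k\to\infty}\frac{\Delta_k}k\ge c_0\cdot\frac{y^2}{2\sigma^2},
\]
where $c_0>0$ depends only on $\Sigma$ and $v$.
\end{theorem}

In example \eqref{eq:example} the spectral measure is the semicircle law on $[\frac12,1]$, so the last bound applies. Finally, we allow many measurements.

\begin{theorem}\label{thm:many}
Assume \eqref{eq:assume}, $T=\infty$ and $n\ge Cm(1+\sigma^{-2})$. There is a unit vector $y^\circ\in\R^m$ such that, for every $y$,
\[
\norm{x^\infty}_\Sigma\ge e^{cn/m}\,|\ip{y^\circ}y| .
\]
\end{theorem}

If $y$ is drawn from the model, $\ip{y^\circ}y$ is Gaussian with variance at least $1/\kappa$. So the bound is exponentially large for typical observations. For generic instances $n/m$ is the compression ratio $d/m$. The bound is thus strongest for the lossy problems that motivate the wrapper.

The three theorems share one idea. After a change of variables, a round of \RG{} is an implicit gradient step on a quadratic, plus a forcing term. The quadratic does not depend on $\sigma$, and it is not the negative log-posterior. Its Hessian is a Cauchy-type matrix with exponentially decaying eigenvalues. By \eqref{eq:energy}, the forcing lies on average in a fixed compact set, so it cannot cancel the drift along the small eigenvalues. The proofs are in Appendix~\ref{app:reward}.

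\section{Outlook}

On Gaussian priors, \RG{} with infinite horizon never lowers the likelihood if the mode satisfies the measurement. Any mismatch permits a loss in each round, and when the measurement sees many different variances these losses add up. Guarantees for richer priors must therefore restrict the input, or restrict the prior so as to exclude such Gaussians, or allow an error term that accumulates.

We have treated constant guidance strength and exact integration. It would be useful to know which time-dependent schedules make iteration safe. We also do not know whether Theorem~\ref{thm:many} holds uniformly in $\sigma$, or whether Proposition~\ref{prop:mix} can be improved to an exponential bound.

\appendix

\paragraph{Roadmap for appendix.}
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:realism} proves the two lemmas behind Theorem~\ref{thm:main}, followed by Corollary~\ref{cor:factor} and Proposition~\ref{prop:mix}.
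\item Appendix~\ref{app:reward} rewrites a round as an implicit gradient step and deduces Theorems~\ref{thm:parity}, \ref{thm:rate} and~\ref{thm:many}.
\end{itemize}

\section{Deferred proofs from Section~\ref{sec:realism}}\label{app:realism}

Under \eqref{eq:assume} we have $\Sigma\preceq\Sigma_s\preceq\Id$ for $s\in[0,1]$. Consequently, in operator norm,
\begin{equation}\label{eq:basic}
\norm{a(s)}\le s,\qquad \norm{a'(s)}\le C,\qquad \norm{a'(s)-\Sigma A^\top}\le Cs^2,\qquad \kappa^{-2}s\,\Id\preceq G(s)\preceq s\,\Id .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:apriori}}

Since $|r(s_0)|\le B$, \eqref{eq:energy} gives $\norm z^2+\rho r^2\le(1+\rho)B^2$. If $\rho\ge1$, then $|r|\le\sqrt2B$. If $\rho\le1$, then $\norm z\le\sqrt2B$, and so $|r|\le|y|+\norm z\le3B$.

Let $\hat v=\Sigma v/\norm{\Sigma v}$, let $z^\perp$ be the component of $z$ orthogonal to $\hat v$, and put $Z(s)=\max_{[s_0,s]}\norm{z^\perp}$. We have $\ip{a(s)}{\hat v}\ge s/\kappa$ and $\ip a{\hat v}\ip{\hat v}z=y-r-\ip a{z^\perp}$. Therefore
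\begin{equation}\label{eq:zbound}
\norm{z(s)}\le C\,\frac{B+Z(s)}s .
\end{equation}
Let $\underline s=\max(s_0,s/2)$. On $[\underline s,s]$ we have $G\ge cs$ and $|\ip{a'}z|\le C(B+Z(s))/s$. Solving $r'+\rho Gr=-\ip{a'}z$ on this interval gives
\begin{equation}\label{eq:rbound}
\rho s^2|r(s)|\le3B\,g(s)+C\bigl(B+Z(s)\bigr),\qquad g(s)=\rho s^2e^{-c\rho s(s-\underline s)} .
\end{equation}
For $s\ge2s_0$ we have $g(s)=\rho s^2e^{-c\rho s^2/2}\le C$. For $s\le2s_0$ we have $g(s)\le4\rho s_0^2e^{-c\rho s_0(s-s_0)}$. Hence $\int_{s_0}^1g\le C$.

By the third bound in \eqref{eq:basic}, $\norm{(z^\perp)'}\le C\rho s^2|r|$. Together with \eqref{eq:rbound}, this gives $Z(s)\le CB+C\int_{s_0}^sZ$. Gr\"onwall's inequality yields $Z\le CB$. The two remaining claims now follow from \eqref{eq:rbound} and \eqref{eq:zbound}. \qed

\subsection{Proof of Lemma~\ref{lem:zeros}}

Normalize $\norm f_{L^1}=1$. The function $\Phi$ is holomorphic and bounded by $C$ on the disc $|\eta|\le(1+\theta)/2$. Divide it by the Blaschke factors of this disc at $n-1$ of its zeros in $[0,\theta]$. Each factor has modulus $1$ on the boundary, and modulus at most $1-c$ on the circle $|\eta|=1/4$. By the maximum principle, $|\Phi|\le Ce^{-cn}$ on that circle.

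The $j$th Taylor coefficient of $\Phi$ is $\binom{j+\alpha-1}j\int_0^1fs^{2j}\dd s$, and the binomial coefficient is at least $1$. Cauchy's estimate and the trivial bound give, for any $\gamma\in(0,1)$,
\[
\Bigl|\int_0^1fs^{2j}\dd s\Bigr|\le C\min\{1,4^je^{-cn}\}\le C\,4^{\gamma j}e^{-\gamma cn}.
\]
Choose $\gamma$ with $4^\gamma<\varrho^2$. The coefficient of $s^{2j}$ in $\psi$ is at most $\varrho^{-2j}\norm\psi_D$ in modulus. Summing over $j$ proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:factor}}

In whitened coordinates, write a round as $z\mapsto Lz+y\ell$. Theorem~\ref{thm:one} gives $\norm L\le1$, and Lemma~\ref{lem:apriori} gives $\norm\ell\le C$. Since $\norm{\Id-L}\le2$, the first claim is trivial for bounded $n$. So is the second, which is to be read for $n\ge2$, where $V\cap\ker A\ne\{0\}$. Assume then that $n$ is large.

The fixed point $z_*\in V$ for $y=1$ satisfies $(\Id-L)z_*=\ell$. By Theorem~\ref{thm:main}, the unit vector $z=z_*/\norm{z_*}$ has $\norm{z-Lz}\le Ce^{-cn}$. This is the first claim.

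If $\sigma\le1$, then \eqref{eq:one} with $y=0$ gives $\ip{\Sigma^{1/2}v}{Lz}^2\le1-\norm{Lz}^2\le Ce^{-cn}$. So $z$ is exponentially close to the hyperplane $(\Sigma^{1/2}v)^\perp$. Its projection onto this hyperplane lies in $V$ and proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:mix}}

Write $\tilde x$ for the mixture block. Let $\bar\xi$ and $\Gamma$ be the mean and covariance of the centers $\xi$ after reweighting by $\exp(s\ip{\tilde x}\xi-s^2\norm\xi^2/2)$. The denoiser of this block is $s\tilde x+(1-s^2)\bar\xi$. With $a$ defined from $\Sigma$ and $v$, equation \eqref{eq:dps} becomes
\[
\tilde x'=\bar\xi+\rho\bigl(\Id+(1-s^2)\Gamma\bigr)\tilde v\,r,\qquad z'=\rho\,a'r,\qquad
r=y-\ip{\tilde v}{s\tilde x+(1-s^2)\bar\xi}-\ip az .
\]
This system is regular at $s=0$. In this proof, constants may depend on $\kappa$, $R$ and $\sigma$. We have $\norm{\bar\xi}\le R$ and $\norm\Gamma\le R^2$. Since the centers have mean zero, also $\norm{\bar\xi}\le Cs(1+\norm{\tilde x})$.

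Suppose $M=\limsup_k\norm{x_k}$ is finite, and let $B=1+M+|y|$. The vector field grows at most linearly. So in all sufficiently late rounds, both steps stay in a ball of radius $CB$, and the residual of round $k$ satisfies $|r_k(s)-y|\le CBs$. Moreover, $\rho\int_0^1a'r_k\dd s$ is the increment of a bounded sequence. Hence a weak-$*$ limit point $\bar r\in L^\infty$ of the averages of the $r_k$ satisfies
\[
|\bar r(s)-y|\le CBs\quad\text{a.e.},\qquad\int_0^1a'\bar r\dd s=0 .
\]
As in Stage 1, Lemma~\ref{lem:zeros} applies to $\bar r$ with $\alpha=\frac32$. For $N\ge1$ take $\psi(s)=N\bigl(\frac{\sin Ns}{Ns}\bigr)^4$. Then $\int_0^1\psi\ge c$, $\int_0^1s\psi\le C/N$ and $\norm\psi_D\le C^N$. Thus $|y|\le CB(N^{-1}+C^Ne^{-cn})$. Taking $N$ to be a small multiple of $n$ gives $B\ge cn|y|$. For bounded $n$ this last inequality is trivial. \qed

\section{Deferred proofs from Section~\ref{sec:reward}}\label{app:reward}

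Throughout this appendix $T=\infty$, \eqref{eq:assume} holds, and all vectors and operators are restricted to $V$.

\subsection{A round as an implicit gradient step}

\paragraph{A function space.} We identify a function of $s\in(0,1]$ with a radial function on $\R^2$, by setting $s=(1+\tau^2)^{-1/2}$ at radius $\tau$. Let $\cH$ be the space of radial $\R^m$-valued functions in the homogeneous Sobolev space $\dot H^{1/2}(\R^2)$, with
\[
\norm F_\cH^2=(2\pi)^{-3}\int_{\R^2}|\omega|\,\norm{\widehat F(\omega)}^2\dd\omega .
\]
We use the following standard facts \cite[Chapter 1]{bcd}. There are continuous embeddings $\dot H^{1/2}\subset L^4$ and $L^{4/3}\subset\dot H^{-1/2}$. Restriction from $\dot H^{1/2}$ to $L^2$ of a disc is compact, and by duality so is the inclusion of $L^2$ of a disc in $\dot H^{-1/2}$.

For $\xi>0$, the function $\gamma_\xi(\tau)=(\xi^2+\tau^2)^{-1/2}$ has Fourier transform $2\pi e^{-\xi|\omega|}/|\omega|$. So pairing a scalar function with $\gamma_\xi$ computes its Poisson integral:
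\begin{equation}\label{eq:poisson}
\ip{\gamma_\xi}F_\cH=\int_0^\infty\frac{\xi\tau\,F(\tau)}{(\xi^2+\tau^2)^{3/2}}\dd\tau,\qquad
\ip{\gamma_\xi}{\gamma_{\zeta}}_\cH=\frac1{\xi+\zeta}.
\end{equation}
For $m=1$, the $\gamma_\xi$ span a dense subspace of $\cH$, by uniqueness of the Laplace transform.

Let $\cC$ be the set of radial $F\in L^4$ with $\int_{\R^2}\norm{\nabla F}^2(1+\tau^2)^{3/4}\le1$.

\begin{lemma}\label{lem:compact}
The set $\cC$ is relatively compact in $\cH$, and it is bounded by a constant independent of $m$.
\end{lemma}

\begin{proof}
The norm $\norm F_\cH$ is a constant multiple of $\norm{\nabla F}_{\dot H^{-1/2}}$. By H\"older's inequality, the part of $\nabla F$ outside radius $\tau_0\ge1$ has $L^{4/3}$ norm $O(\tau_0^{-1/4})$, uniformly on $\cC$. The part inside is bounded in $L^2$ of the disc, so it ranges over a relatively compact subset of $\dot H^{-1/2}$. Thus $\cC$ is totally bounded. Summing the squared scalar bound over coordinates shows that the bound does not depend on $m$.
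\end{proof}

\paragraph{Reparametrization.} Let $S=\Sigma^{1/2}$ and $b=S^{3/2}A^\top$. Write $z_k=S^{-1}x_k$ and $w_k=S^{1/2}z_k$, and let $r_k$ be the residual during the round from $x_k$ to $x_{k+1}$. Define $E:V\to\cH$ by
\[
Ew=a^\top S^{-1/2}w=b^\top(S^2+\tau^2)^{-1/2}w,\qquad\text{and let}\quad K=E^*E .
\]
The map $E$ is injective by \eqref{eq:taylor}. Applying \eqref{eq:poisson} to the spectral decomposition of $S$ gives
\begin{equation}\label{eq:lyap}
E^*F=S^{1/2}\int_0^1a'F\dd s,\qquad SK+KS=bb^\top .
\end{equation}
We also write $\norm r_*^2=\int_0^1s\norm{r(s)}^2\dd s$.

\begin{lemma}\label{lem:prox}
There are numbers $\beta_k\ge0$ and functions $F_k\in\beta_k\cC$, with $F_k$ linear in $r_k$, such that
\begin{equation}\label{eq:prox}
r_k=y-Ew_{k+1}+F_k,\qquad w_{k+1}-w_k=\rho\bigl(by-Kw_{k+1}+E^*F_k\bigr),
\end{equation}
and $\sum_{l<k}\beta_l^2\le C(\norm{z_0}^2+k\rho\norm y^2)$. At the fixed point, $\beta^2\le C\rho\norm y^2$.
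\end{lemma}

\begin{proof}
Let $F_k(s)=\rho\,a(s)^\top\int_s^1a'r_k$. Integrating \eqref{eq:white} from $s$ to $1$ gives the first identity. Substitute it into $w_{k+1}-w_k=\rho S^{1/2}\int_0^1a'r_k$. The second identity then follows from \eqref{eq:lyap} and $S^{1/2}a(1)=b$, once we know that $F_k\in\cH$.

We have $F_k=O(s)$, so $F_k\in L^4(\R^2)$. By \eqref{eq:basic} and Cauchy--Schwarz,
\[
\norm{F_k'(s)}\le C\rho\Bigl(\sqrt{\ln(1/s)}\,\norm{r_k}_*+s\norm{r_k(s)}\Bigr).
\]
Since $|\mathrm ds/\mathrm d\tau|\le s^2$ and $\tau\,|\mathrm d\tau|=s^{-3}|\mathrm ds|$, it follows that
\[
\int_{\R^2}\norm{\nabla F_k}^2(1+\tau^2)^{3/4}\le2\pi\int_0^1\norm{F_k'}^2s^{-1/2}\dd s\le C\rho^2\norm{r_k}_*^2 .
\]
So we may take $\beta_k=C\rho\norm{r_k}_*$. Finally, \eqref{eq:energy} and \eqref{eq:basic} give
\[
2\kappa^{-2}\rho^2\norm{r_k}_*^2\le\norm{z_k}^2-\norm{z_{k+1}}^2+\rho\norm y^2,
\]
which implies both bounds on the $\beta_k$.
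\end{proof}

\paragraph{The spectrum of $K$.} Let $h_1\ge h_2\ge\dots>0$ be the eigenvalues of $K$, with orthonormal eigenvectors $\psi_j$. The functions $f_j=E\psi_j/\sqrt{h_j}$ are orthonormal in $\cH$. Testing the Lyapunov equation in \eqref{eq:lyap} on $\psi_j$ gives
\begin{equation}\label{eq:bpsi}
\norm{b^\top\psi_j}=\sqrt{2h_j}\,\norm{S^{1/2}\psi_j},\qquad\kappa^{-1/4}\le\norm{S^{1/2}\psi_j}\le1 .
\end{equation}
In particular $h_1\le C$. The drift along $\psi_j$ thus has order $\sqrt{h_j}$, whereas the restoring coefficient is only $h_j$.

The eigenvalues decay geometrically, by a standard argument \cite{penzl,bt}. Let $Q=(\Id-S)(\Id+S)^{-1}$, so that $\norm Q\le1-c$. By \eqref{eq:lyap}, the operator $K-QKQ=2(\Id+S)^{-1}bb^\top(\Id+S)^{-1}$ has rank at most $m$. Therefore
\begin{equation}\label{eq:decay}
h_{j+m}\le\norm Q^2h_j,\qquad\text{and hence}\qquad h_j\le Ce^{-cj/m}.
\end{equation}

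\subsection{Proof of Theorem~\ref{thm:parity}}

By linearity we may take $y=1$. It suffices to prove the claim along an arbitrary sequence of instances with $n\to\infty$. We let the guidance strength $\rho$ range over all of $(0,\sigma^{-2}]$. Write $w,r,F$ for the quantities of Lemma~\ref{lem:prox} at the fixed point.

Let $\xi_1,\dots,\xi_n\in[\kappa^{-1/2},1]$ be the eigenvalues of $S$ on $V$, which are distinct. The $i$th unit eigenvector is mapped by $E$ to $b_i\gamma_{\xi_i}$, where $b_i\ne0$ is the corresponding coordinate of $b$. So the fixed-point equation $E^*(Ew-F)=b$ says that
\[
\ip{\gamma_{\xi_i}}{Ew-F}_\cH=1\qquad(1\le i\le n).
\]
Consider the Blaschke product and its partial fraction expansion,
\[
\cB(\xi)=\prod_{i=1}^n\frac{\xi-\xi_i}{\xi+\xi_i}=1-\sum_{i=1}^n\frac{\alpha_i}{\xi+\xi_i}.
\]
Since $\cB(\xi_i)=0$, \eqref{eq:poisson} shows that $\sum_j\alpha_j\gamma_{\xi_j}$ also has inner product $1$ with every $\gamma_{\xi_i}$. Let $\Pi$ be the orthogonal projection onto the span of the $\gamma_{\xi_i}$. We conclude that
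\begin{equation}\label{eq:split}
Ew=\sum_j\alpha_j\gamma_{\xi_j}+\Pi F,\qquad r=r^\circ+(\Id-\Pi)F,\qquad\text{where}\quad r^\circ=1-\sum_j\alpha_j\gamma_{\xi_j}.
\end{equation}

\paragraph{The first term tends to zero.} The identity $\gamma_\xi(\tau)=\frac1\pi\int_0^\pi(\xi+\mathrm i\tau\cos\phi)^{-1}\dd\phi$ gives
\[
r^\circ(\tau)=\frac1\pi\int_0^\pi\cB(\mathrm i\tau\cos\phi)\dd\phi .
\]
We have $|\cB|\le1$ on the closed right half-plane. As $n\to\infty$, $\cB\to0$ at each interior point, because the $\xi_i$ stay in a compact subset of $(0,\infty)$. Poisson kernels span a dense subspace of $L^1(\R)$, so the boundary values of $\cB$ tend to zero weak-$*$ in $L^\infty$. For $\tau>0$, the variable $\tau\cos\phi$ has a density. Hence $r^\circ(\tau)\to0$, and $\norm{r^\circ}_*\to0$ by bounded convergence.

\paragraph{The second term tends to zero.} By \eqref{eq:poisson} and Cauchy's determinant formula, for each $\xi>0$,
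\[
\norm{(\Id-\Pi)\gamma_\xi}_\cH=\frac{|\cB(\xi)|}{\sqrt{2\xi}}\longrightarrow0 .
\]
So $\Id-\Pi\to0$ strongly on $\cH$, and therefore uniformly on compact sets. By Lemmas~\ref{lem:compact} and~\ref{lem:prox}, $F$ lies in a compact set that depends only on $\kappa$ and $\sigma$. Also, every $H\in\cH$ satisfies
\[
\norm H_*^2=\int_0^\infty\frac{H(\tau)^2\,\tau}{(1+\tau^2)^2}\dd\tau\le C\norm H_{L^4}^2\le C\norm H_\cH^2 .
\]
Combining the two terms, $\norm r_*\to0$ uniformly in $\rho\in(0,\sigma^{-2}]$.

\paragraph{The final residual.} At a fixed point, integrating \eqref{eq:energy} gives
\[
\bigl(1-\ip v{x^\infty}\bigr)^2=1-2\rho\int_0^1Gr^2\dd s .
\]
By \eqref{eq:basic}, the right side tends to $1$ uniformly in $\rho\in(0,\sigma^{-2}]$. It remains to find the sign of $1-\ip v{x^\infty}$.

Fix an instance far enough along the sequence. By Theorem~\ref{thm:one}, $x^\infty$ solves an invertible linear system whose coefficients are continuous in $\rho$. So $1-\ip v{x^\infty}$ is continuous and nonzero on $(0,\sigma^{-2}]$, and its sign is constant. As $\rho\to0$, Lemma~\ref{lem:prox} gives $F\to0$ in $\cH$. By \eqref{eq:split}, $Ew\to\sum_j\alpha_j\gamma_{\xi_j}$ within a fixed finite-dimensional space. Since $\ip v{x^\infty}$ is the value of $Ew$ at $\tau=0$,
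\[
1-\ip v{x^\infty}\longrightarrow1-\sum_j\frac{\alpha_j}{\xi_j}=\cB(0)=(-1)^n .
\]
So the sign is $(-1)^n$ at $\rho=\sigma^{-2}$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Passing to the limit.} Extend the $d\times d$ blocks of $\Sigma$ by the identity. These operators have spectrum in $[1/\kappa,1]$ and converge strongly to $\Sigma$. By \eqref{eq:taylor}, the corresponding $a$ and $a'$ converge uniformly on $[0,1]$. The whitened inputs converge too. So for each $k$, the whitened iterates converge in $\ell^2$ to those defined by \eqref{eq:white} for $\Sigma$ itself. Hence $\Delta_k=\frac12(\norm{z_k}^2-\norm{z_0}^2)$ exists, and the $V^\perp$ components do not contribute to it. The upper bound follows from Theorem~\ref{thm:one}.

The derivations of \eqref{eq:lyap}--\eqref{eq:decay} remain valid on the Hilbert space $V$. Indeed, \eqref{eq:lyap} follows from the spectral theorem, and it implies $K=\int_0^\infty e^{-tS}bb^\top e^{-tS}\dd t$. So $K$ is compact and injective, and the $\psi_j$ form an infinite orthonormal basis of $V$. Since $\cC$ is relatively compact and the $f_j$ are orthonormal,
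\[
\delta_j:=\sup_{F\in\cC}|\ip{f_j}F_\cH|\longrightarrow0 .
\]

\paragraph{Growth along one eigenvector.} Take the inner product of the second identity in \eqref{eq:prox} with $\psi_j$, and solve the resulting scalar recursion. With $\zeta=(1+\rho h_j)^{-1}$,
\[
\ip{\psi_j}{w_k}=\zeta^k\ip{\psi_j}{w_0}+(1-\zeta^k)\frac{\ip b{\psi_j}\,y}{h_j}+\rho\sqrt{h_j}\sum_{l<k}\zeta^{k-l}\ip{f_j}{F_l}_\cH .
\]
We have $\sum_{i\ge1}\zeta^{2i}\le1/(2\rho h_j)$. By Cauchy--Schwarz and Lemma~\ref{lem:prox}, the last term has absolute value at most
\[
\delta_j\sqrt{\rho/2}\,\Bigl(\sum_{l<k}\beta_l^2\Bigr)^{1/2}=O(\delta_j\sqrt k).
\]
Here and below, implicit constants are independent of $j$ and $k$. Now use $|\ip{\psi_j}{w_k}|\le\norm{S^{1/2}\psi_j}\norm{z_k}$ and \eqref{eq:bpsi}. Writing $\chi=k\rho h_j$, we obtain
\begin{equation}\label{eq:growth}
\frac{\norm{z_k}}{\sqrt k}\ \ge\ \sqrt\rho\,|y|\,\sqrt{\frac2\chi}\,\Bigl(1-\bigl(1+\tfrac\chi k\bigr)^{-k}\Bigr)-O\bigl(\delta_j+k^{-1/2}\bigr).
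\end{equation}
Let $j\to\infty$ with $k=\lceil5/(4\rho h_j)\rceil$, so that $\chi\to5/4$. Since $\frac85(1-e^{-5/4})^2>0.814$, the bound on the limit superior follows.

\paragraph{All large $k$.} Suppose the spectral measure has a nonzero absolutely continuous part. We show below that $\vartheta_0:=\inf_jh_{j+1}/h_j$ is positive. This number depends only on $\Sigma$ and $v$. For each large $k$, let $j$ be the first index with $k\rho h_j\le1$. Then $\chi\in[\vartheta_0,1]$, and $j\to\infty$ with $k$. So \eqref{eq:growth} gives the bound on the limit inferior, with
\[
c_0=\min_{\vartheta_0\le\chi\le1}\frac{2(1-e^{-\chi})^2}\chi .
\]

To prove $\vartheta_0>0$, fix $j$ and let $\vartheta=h_{j+1}/h_j$. This is less than $1$ by \eqref{eq:decay}. Split $V$ into the span of $\psi_1,\dots,\psi_j$ and its orthogonal complement, and index the blocks by $1$ and $2$. The diagonal blocks of the Lyapunov equation give
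\[
b_2b_2^\top=S_{22}K_2+K_2S_{22},\qquad (K_1^{-1}b_1)(K_1^{-1}b_1)^\top=K_1^{-1}S_{11}+S_{11}K_1^{-1}.
\]
Hence $\norm{b_2}^2\le2h_{j+1}$ and $\norm{K_1^{-1}b_1}^2\le2/h_j$. The off-diagonal block is $K_1S_{12}+S_{12}K_2=b_1b_2^\top$. Iterating it gives a series of rank-one operators, and thus a bound in trace norm:
\[
S_{12}=\sum_{i\ge0}(-1)^iK_1^{-i-1}b_1b_2^\top K_2^i,\qquad\norm{S_{12}}_{\mathrm{tr}}\le\frac{2\sqrt\vartheta}{1-\vartheta}.
\]
If $\vartheta_0=0$, we can choose cut points $j_1<j_2<\cdots$ at which these trace norms are summable. Delete all matrix entries of $S$, in the basis $(\psi_j)$, that cross a cut. This changes $S$ by a trace-class operator. What remains is a direct sum of finite symmetric matrices, which has pure point spectrum.

The Kato--Rosenblum theorem \cite[Theorem X.4.4]{kato} states that two self-adjoint operators with trace-class difference have unitarily equivalent absolutely continuous parts. So $S$ has no absolutely continuous part on $V$, and neither does $\Sigma=S^2$. This contradicts the hypothesis. \qed

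\subsection{Proof of Theorem~\ref{thm:many}}

At the fixed point, $w$ and $F$ are linear in $y$. Write $w=Wy$ and $F=\mathbf Fy$. By \eqref{eq:prox}, $KW=b+E^*\mathbf F$, and so
\[
\sqrt{h_j}\,W^\top\psi_j=\frac{b^\top\psi_j}{\sqrt{h_j}}+\mathbf F^*f_j .
\]
By \eqref{eq:bpsi}, the first vector on the right has norm at least $\sqrt2\,\kappa^{-1/4}$.

By Lemmas~\ref{lem:compact} and~\ref{lem:prox}, the map $\mathbf F:\R^m\to\cH$ has operator norm at most $C\sqrt\rho$. Bessel's inequality gives $\sum_j\norm{\mathbf F^*f_j}^2\le C\rho m$. Thus at most $C\rho m$ indices have $\norm{\mathbf F^*f_j}>\kappa^{-1/4}$. Choose an index $j\ge n-C\rho m$ that is not among them. By \eqref{eq:decay},
\[
\norm{W^\top\psi_j}\ge c\,h_j^{-1/2}\ge c\exp\bigl(cn/m-C\rho\bigr).
\]
If $n/m$ is a sufficiently large multiple of $1+\rho$, this is at least $e^{c'n/m}$ for some $c'=c'(\kappa)>0$. Let $y^\circ$ be the unit vector in the direction of $W^\top\psi_j$. Since $S\preceq\Id$,
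\[
\norm{x^\infty}_\Sigma\ge\norm{Wy}\ge|\ip{W^\top\psi_j}y|\ge e^{c'n/m}\,|\ip{y^\circ}y| ,
\]
as claimed. \qed

\end{document}
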